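\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tL}{\tilde{\mathcal{L}}_m}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Real}{Re}

\begin{document}
\title[Pointwise prediction using damped eDMD]{Pointwise prediction of control-affine systems using damped extended DMD with data and dictionary size of optimal order}
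\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Constrained control with Koopman-based surrogate models requires error bounds for individual trajectories. We derive such bounds for a regularized and damped variant of bilinear extended Dynamic Mode Decomposition. The vector fields and observables have H\"older smoothness $s\geq1$, where $s=1$ means Lipschitz continuity. The data are i.i.d.\ uniform state-derivative samples from a bounded Lipschitz domain in $\RR^d$. A model of dimension $\calO(\eps^{-d/s})$, generated from $\calO(\eps^{-d/s}\log\frac1{\eps\delta})$ exact samples, has error at most $\eps$ on a fixed time horizon with probability at least $1-\delta$. This holds simultaneously for all controls with values in a compact set and all trajectories that remain in the domain. Sub-Gaussian noise of level $\sigma$ multiplies the data requirement by $1+\sigma^2/\eps^2$. Worst-case lower bounds show that both orders are optimal, including the logarithm. As a consequence, we obtain pointwise constraint satisfaction and a performance bound in data-based optimal control.
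\end{abstract}

\maketitle

\section{Introduction}

Data-based optimal control needs models that have a simple structure and come with an error certificate. The Koopman framework provides the structure: functions of the state, called observables, evolve linearly under the Koopman generator. Extended Dynamic Mode Decomposition (eDMD) approximates this generator by a least-squares fit of $N$ dictionary functions to $m$ data points \cite{Klus,Williams}. A certificate must then cover the \emph{projection error} caused by finite $N$ and the \emph{estimation error} caused by finite $m$. We refer to \cite{KM} for convergence of eDMD, to \cite{Fassler,Llamazares,Nueske} for finite-data estimates, and to \cite{ZZ} for the projection error of finite-element dictionaries.

Our object of study is the control-affine system
\begin{equation}\label{eq:ode}
\dot x(t)=g_0(x(t))+\sum\nolimits_{i=1}^{n_c}g_i(x(t))\,u_i(t),\qquad x(0)=x_0,
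\end{equation}
in $\RR^d$. A \emph{control} is a measurable function $u:[0,T]\to\UU$, where $\UU\subset\RR^{n_c}$ is compact and nonempty, and $x(t;x_0,u)$ is the corresponding solution. Data are available on a compact set $\XX$, which need not be invariant. Predictions are therefore sought on
\[
\mathcal A(t,u)=\{x_0\in\XX\mid x(\tau;x_0,u)\in\XX\ \text{for all }\tau\in[0,t]\}.
\]
Since the generator is affine in $u$, eDMD leads to bilinear surrogate models \cite{Peitz,Surana}.

The work closest to ours is that of Schaller, Worthmann, Philipp, Peitz, and N\"uske. Their main result \cite[Theorem~6]{SWPPN} concerns Lipschitz vector fields, a $\mathcal C^2$-observable, and linear finite elements. It states that the error in $L^2(\mathcal A(t,u))$ is at most $\eps$ with probability $1-\delta$ for $N=\calO(\eps^{-d})$ and $m=\calO(\eps^{-2d-2}/\delta)$. Accordingly, state constraints are guaranteed only on average over the initial value.

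Pointwise bounds have since been obtained in discrete time, see the survey~\cite{Survey}. For autonomous maps, they rely on kernel eDMD, which requires more than $d/2$ derivatives \cite{Koehne}, or on Bernstein polynomials \cite{YM}. The extension to control systems in \cite{Bold} produces a nonlinear surrogate. For a bilinear kernel surrogate, \cite[Theorem~5]{Straesser} bounds the one-step residual in the lifted space. That bound vanishes at the equilibrium, but it involves the norm of the dictionary and the inverse kernel matrix. Passing from residuals to trajectories additionally requires a stability estimate that is uniform in $N$. Such an estimate may fail for eDMD even in $L^2$, as shown in \cite{Cukarska}, where $L^2$-convergence of trajectories is proved without a rate.

Our first contribution is a pointwise trajectory bound for vector fields and observables of any smoothness $s\geq1$ and noise level $\sigma\geq0$. Theorem~\ref{thm:main} requires
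\begin{equation}\label{eq:orders}
N=\calO\big(\eps^{-d/s}\big),\qquad
m=\calO\Big(\big(1+\tfrac{\sigma^2}{\eps^2}\big)\,\eps^{-d/s}\log\tfrac1{\eps\delta}\Big).
\end{equation}
In the setting of \cite{SWPPN}, that is, $s=1$ and $\sigma=0$, the two results compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc}
 & error norm & observable & $N$ & $m$\\ \hline
\cite[Theorem~6]{SWPPN} & $L^2$ & $\mathcal C^2$ & $\eps^{-d}$ & $\eps^{-2d-2}\,\delta^{-1}$\\
Theorem~\ref{thm:main} & $L^\infty$ & Lipschitz & $\eps^{-d}$ & $\eps^{-d}\log\frac1{\eps\delta}$
\end{tabular}
\end{center}
We use the same data and the same bilinear model class as \cite{SWPPN}, but we change the estimator: the regression is regularized and carried out on Fourier modes, and a fixed diagonal damping matrix is added. For $s\leq2$, the model can be rewritten in the finite-element dictionary of \cite{SWPPN}. We make no claim about unmodified eDMD.

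Our second contribution is that both orders in \eqref{eq:orders} are optimal in the worst case (Theorem~\ref{thm:lower}). The lower bound on $m$ applies to every method that uses these data. The lower bound on $N$ holds as soon as $\UU$ contains two points. It applies to every dictionary, even if the system is known and only one state coordinate is to be predicted.

The order of $m$ is the familiar one for recovering a H\"older function in the maximum norm, cf.~\cite{Stone,Tsybakov}. What is new is that a bilinear model of minimal order of dimension attains it along whole trajectories, without losing a derivative or a logarithm. The key step is Proposition~\ref{prop:loc}, by which the lifted state remains concentrated around the true state. Several ingredients are borrowed. The damping is a form of spectral viscosity \cite{Tadmor}, with a singular profile reminiscent of unbounded absorbing layers \cite{Bermudez}. Weighted $L^2$-norms are a classical route to maximum-norm estimates \cite{Nitsche}, and our consistency argument uses a commutator as in \cite{DL}. The analysis of the regression is related to irregular sampling theory \cite{FG} and to least squares with $N\log N$ random points \cite{CDL}.

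Section~\ref{sec:edmd} introduces the surrogate model, and Section~\ref{sec:estimation} treats the estimation error. Section~\ref{sec:main} contains the main result and the lower bounds. Optimal control is addressed in Section~\ref{sec:control}, and Section~\ref{sec:conclusion} concludes.

\section{Koopman generator and damped extended DMD}\label{sec:edmd}

For $s\geq1$, let $\Lip^s$ be the space of functions on $\RR^d$ with bounded derivatives up to order $k=\lceil s\rceil-1$ whose derivatives of order $k$ are H\"older continuous with exponent $s-k\in(0,1]$. Its norm is denoted by $\|\cdot\|_s$. In particular, $\Lip^1$ consists of the bounded Lipschitz functions.

\begin{assum}\label{as:system}
The set $\XX\subset(-\frac12,\frac12)^d$ is the closure of a Lipschitz domain, and $\|g_i\|_s\leq M$ holds for $i\in\{0,\dots,n_c\}$ with some $s\geq1$ and $M>0$.
\end{assum}

The inclusion can be achieved by scaling. Since only trajectories in $\XX$ matter, locally Lipschitz fields are covered by cutting them off outside $\XX$. We write $e_i$ for unit vectors and set $e_0=0$. The constant controls $u\equiv e_i$ yield the vector fields $f_0=g_0$ and $f_i=g_0+g_i$, $i\geq1$.

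\begin{assum}\label{as:data}
For each $i\in\{0,\dots,n_c\}$, we are given $m$ points $x^i_j$, uniformly distributed on $\XX$, and values $y^i_j=f_i(x^i_j)+\xi^i_j$. All points and noise vectors are independent. There is $\sigma\geq0$ such that each noise component $\xi$ satisfies $\EE\exp(\tau\xi)\leq\exp(\sigma^2\tau^2/2)$ for all $\tau\in\RR$.
\end{assum}

For $\sigma=0$, this is the information used in \cite{SWPPN}, because the span of the linear finite elements contains the coordinate functions. Throughout, $c,C>0$ are generic constants. They may depend on $d,n_c,s,M,T,\XX,\UU$ and on the auxiliary objects $E,\chi,\omega$ fixed below, and on nothing else. The same applies to $\calO(\cdot)$.

\subsection{Regularized eDMD for autonomous systems}

We regard $\XX$ as a subset of the torus $\TT=\RR^d/\ZZ^d$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\TT)$ or $\ell^2(\ZZ^d)$, and $\hat w(k)=\int_\TT w(x)e^{-2\pi\mathrm ik\cdot x}\dd x$. Let $\VV_n$ be the space of real trigonometric polynomials with frequencies $|k|_\infty\leq n$. For an integer $n\geq4$, our dictionary spans
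\[
\VV=\VV_n,\qquad N=\dim\VV=(2n+1)^d.
\]
The orthogonal projection onto $\VV$ is denoted by $P_\VV$.

By Stein's theorem \cite[Chapter~VI, Theorem~5]{Stein}, a bounded Lipschitz domain has a single linear extension operator that is bounded on $W^{k,\infty}$ for all integers $k\geq0$. Multiplying by a cutoff function and periodizing, we obtain a linear operator $E$ that extends functions from $\XX$ to $\TT$ and satisfies
\begin{equation}\label{eq:ext}
\|Ef\|_\infty\leq C\|f\|_{L^\infty(\XX)},\qquad \|Ef\|_s\leq C\|f\|_s.
\end{equation}
Here $Ef$ depends only on $f|_\XX$, and non-integer $s$ is covered by real interpolation.

Fix an even function $\chi\in\mathcal C^\infty(\RR^d,[0,1])$ that equals one on $[-1,1]^d$ and is positive exactly on $(-2,2)^d$. For $b\geq1$, let $S_b$ multiply the $k$-th Fourier coefficient by $\chi(k/b)$. Then
\begin{equation}\label{eq:kernel}
(S_bw)(x)=\int_{\RR^d}\kappa(y)\,w(x+y/b)\dd y
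\end{equation}
with a Schwartz function $\kappa$. Since $\chi=1$ near the origin, we have $\int\kappa p=p(0)$ for every polynomial $p$.

\begin{lem}\label{lem:filter}
For a periodic function $w\in\Lip^s$ and a periodic vector field $a\in\Lip^s$, we have $\|\nabla S_bw\|_\infty\leq C\|w\|_s$, $\|S_bw-w\|_\infty\leq Cb^{-s}\|w\|_s$, and
\[
\|a\cdot\nabla S_bw-S_b(a\cdot\nabla w)\|_\infty\leq Cb^{-s}\|a\|_s\|w\|_s .
\]
\end{lem}
\begin{proof}
Let $\|a\|_s=\|w\|_s=1$. The first bound is immediate from \eqref{eq:kernel}. The second follows by subtracting the Taylor polynomial of $w$ at $x$, which leaves a remainder $\calO(|y/b|^s)$. The commutator at $x$ equals $-\int\kappa(y)H(y/b)\dd y$, where
\[
H(y)=(a(x+y)-a(x))\cdot\nabla w(x+y).
\]
Let $p_1$ and $p_2$ be the Taylor polynomials of the two factors, consisting of the terms of degree less than $s$ and $s-1$, respectively. Both vanish if $s=1$. Then
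\[
H-p_1\cdot p_2=(a(x+y)-a(x))\cdot(\nabla w(x+y)-p_2)+(a(x+y)-a(x)-p_1)\cdot p_2
\]
is bounded by $C|y|\,|y|^{s-1}+C|y|^s(1+|y|)^s$. As $p_1(0)=0$, the polynomial $p_1\cdot p_2$ does not contribute to the integral.
\end{proof}

Now fix $f=f_i$ and omit the index $i$ of the data. Since there are no data outside $\XX$, we first compute a pilot estimate $\tilde f$. Choose a maximal $\frac1n$-separated subset of $\XX$. For each of its $\calO(n^d)$ points $p$, fit a polynomial of degree less than $s$ by least squares to the data in $B_p=\{x\in\XX\mid|x-p|\leq\frac1n\}$, taking the solution of minimal norm if there are several. Let $\tilde f(x)$ be the value at $x$ of the fit that belongs to a nearest point $p$.

The eDMD regression takes place in the larger space $\WW=\VV_{4n-1}$, on which $S_{2n}$ is invertible. The operator $\Gamma=S_{2n}^{-1}-\operatorname{Id}$ on $\WW$ is symmetric, positive semi-definite, and zero on $\VV_{2n}$. For $\psi\in\VV$, let $\psi^+$ minimize
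\begin{equation}\label{eq:regression}
\frac{|\XX|}m\sum_{j=1}^m\big|\phi(x_j)-y_j\cdot\nabla\psi(x_j)\big|^2
+\int_{\TT\setminus\XX}\big|\phi-E\tilde f\cdot\nabla\psi\big|^2\dd x+\langle\Gamma\phi,\phi\rangle
\end{equation}
over $\phi\in\WW$. The minimizer is unique because $\TT\setminus\XX$ is open and nonempty. Our estimator of the generator $\mathcal L\psi=f\cdot\nabla\psi$ is
\[
\tL\psi:=P_\VV\psi^+ .
\]
The first term in \eqref{eq:regression} is the usual loss of generator eDMD. The second takes the place of boundary conditions, and the third is a Tikhonov term.

\subsection{Damped bilinear surrogate control system}

Set $r=\lfloor d/2\rfloor+1$. Fix an even smooth function $\omega:(-1,1)\to[1,\infty)$ with
\[
\omega(\tau)=1\quad\text{for }|\tau|\leq\tfrac12,\qquad
\omega(\tau)=(1-|\tau|)^{-1}\quad\text{for }|\tau|\geq\tfrac34,
\]
and let $w_j(k)=\omega\big(\frac{k_j}{n+r+1}\big)$. We define the damping $Q$ and a scaling $\Theta$ on $\VV$ as the Fourier multipliers with symbols
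\[
q(k)=\sum\nolimits_{j=1}^d\big(w_j(k)^{2r}-1\big)\qquad\text{and}\qquad\prod\nolimits_{j=1}^dw_j(k)^{-r},
\]
respectively. Neither depends on the system or the data. We identify operators on $\VV$ with their matrices in the real orthonormal Fourier basis $\psi_1,\dots,\psi_N$, so that $Q$ and $\Theta$ are diagonal. The dictionary is $\Psi=(\Theta\psi_1,\dots,\Theta\psi_N)^\top$.

Let $\tL^{e_i}$ be the estimator for $f_i$, and let $\tL^u(t)=\tL^{e_0}+\sum_{i=1}^{n_c}u_i(t)(\tL^{e_i}-\tL^{e_0})$ as in \cite{Peitz,SWPPN}. The surrogate model and its prediction of an observable $\varphi$ are
\begin{equation}\label{eq:surrogate}
\begin{gathered}
\dot z(t)=\big(\tL^u(t)-Q\big)^\top z(t),\qquad z(0)=\Psi(x_0),\\
\tilde\varphi_m(t;x_0,u)=\sum\nolimits_{l=1}^N\langle E\varphi,\psi_l\rangle\,z_l(t).
\end{gathered}
\end{equation}
The state is lifted once, at time zero, and no reprojection takes place.

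\section{Estimation error: Localized bounds}\label{sec:estimation}

In this section, we show that the estimation error acts like a small additional flux that respects localization in space. Localization at $x\in\TT$ is measured by the weight
\[
W_x(y)=1+n\operatorname{dist}(y,x),\qquad y\in\TT .
\]
The extended vector field is denoted by $a^u(t)=Eg_0+\sum_{i=1}^{n_c}u_i(t)Eg_i$.

\begin{thm}\label{thm:estimation}
Let Assumptions~\ref{as:system} and~\ref{as:data} hold. There is a constant $C_0$ such that, for $n\geq4$, $\delta\in(0,1)$, and
\begin{equation}\label{eq:mindata}
m\geq\underline m:=C_0\,n^d\,(1+\sigma^2n^{2s})\log(n/\delta),
\end{equation}
the following holds with probability at least $1-\delta$. For all controls $u$ and all $t\in[0,T]$, there is a linear map $\calR^u(t):\VV\to L^2(\TT)^d$ with
\begin{align}
\langle\rho,\tL^u(t)\psi\rangle&=\langle a^u(t)\rho+\calR^u(t)\rho,\nabla\psi\rangle,\label{eq:flux}\\
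\|W_x^r\,\calR^u(t)\rho\|&\leq Cn^{-s}\|W_x^r\rho\|\label{eq:fluxbound}
\end{align}
for all $\rho,\psi\in\VV$ and $x\in\TT$.
\end{thm}

\begin{proof}
Since \eqref{eq:flux} is affine in $u(t)$ and $\UU$ is bounded, it suffices to treat one field $f=f_i$ with failure probability $\delta/(n_c+1)$.

\emph{Step 1: Concentration.} Call $\phi:\XX\to\RR$ a test function if $|\phi|\leq Cn^d$ and $\int_\XX|\phi|\leq C$. We use Bernstein's inequality \cite[Section~2.8]{BLM}: independent variables with $\EE|V_j|^k\leq\frac{k!}2vb^{k-2}$ for all $k\geq2$ satisfy
\[
\PP\Big(\Big|\frac1m\sum\nolimits_j(V_j-\EE V_j)\Big|>\theta\Big)\leq2\exp\Big(-\frac{m\theta^2}{2v+2b\theta}\Big).
\]
We have $\EE|\phi(x_j)|^k\leq C^kn^{d(k-1)}$ and $\EE|\xi_j|^k\leq k!\,(C\sigma)^k$. Hence the inequality applies to $\phi(x_j)$ and to the components of $n^s\phi(x_j)\xi_j$, with $v,b\leq Cn^d(1+\sigma^2n^{2s})$. Let $\theta\in(0,1]$ and a deterministic family of $\calO(n^d)$ test functions be given. If $C_0$ is large enough in terms of $\theta$, a union bound shows that
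\begin{equation}\label{eq:conc}
\Big|\frac{|\XX|}m\sum_j\phi(x_j)-\int_\XX\phi\dd x\Big|\leq\theta,\qquad
\Big|\frac{|\XX|}m\sum_j\phi(x_j)\xi_j\Big|\leq\theta n^{-s}
\end{equation}
hold for the whole family with the required probability. We work on this event. The family and the small constant $\theta$ are specified in the next steps.

\emph{Step 2: Pilot estimate.} Let $\pi_p(x)$ be the vector of monomials of degree less than $s$ in $n(x-p)$. We include the entries of $n^d\one_{B_p}\pi_p\pi_p^\top$ in the family. The entries of $n^d\one_{B_p}\pi_p$ are among them.

By the cone condition, $n(B_p-p)$ is a subset of the unit ball of measure at least $c$. For polynomials $P$ of degree less than $s$ with unit coefficient vector, the measure of $\{|y|\leq1,\ |P(y)|\leq\tau\}$ tends to zero as $\tau\to0$, uniformly in $P$ by compactness. Hence the eigenvalues of $n^d\int_{B_p}\pi_p\pi_p^\top$ lie in an interval $[c,C]$. For small $\theta$, the same is true of
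\[
G_p=\frac{|\XX|n^d}m\sum_{x_j\in B_p}\pi_p(x_j)\pi_p(x_j)^\top .
\]
In particular, $B_p$ contains at most $Cmn^{-d}$ data points. The difference between the local fit and the Taylor polynomial of $f$ at $p$ has the coefficients
\[
G_p^{-1}\,\frac{|\XX|n^d}m\sum_{x_j\in B_p}\pi_p(x_j)\big(\calO(n^{-s})+\xi_j\big)^\top=\calO(n^{-s}).
\]
With \eqref{eq:ext}, we conclude that $\|E\tilde f-Ef\|_\infty\leq Cn^{-s}$.

\emph{Step 3: Smoothed empirical measures.} Let $f^\flat=S_{n/2}Ef\in\VV^d$. By Lemma~\ref{lem:filter}, $\|f^\flat-Ef\|_\infty\leq Cn^{-s}$. Define the measures
\begin{align*}
\mu&=\frac{|\XX|}m\sum_j\delta_{x_j}+\one_{\TT\setminus\XX}\dd x,\\
\lambda&=\frac{|\XX|}m\sum_j\big(y_j-f^\flat(x_j)\big)\delta_{x_j}+(E\tilde f-f^\flat)\one_{\TT\setminus\XX}\dd x .
\end{align*}
The convolution kernel $K$ of $S_{8n}$ on $\TT$ satisfies $|K|\leq Cn^d$, $\int|K|\leq C$, and $\int K=1$. Every $\phi\in\VV_{16n}$ obeys $\|\nabla\phi\|_\infty\leq Cn\|\phi\|_\infty$. Hence there is a grid of $\calO(n^d)$ points on which every such $\phi$ attains at least half of its maximal modulus. For $x$ in this grid, we include $K(x-\cdot)$ and the components of $n^sK(x-\cdot)(f-f^\flat)$ in the family. Then \eqref{eq:conc} and Step~2 yield
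\begin{equation}\label{eq:smoothed}
\|S_{8n}\mu-1\|_\infty\leq2\theta,\qquad\|S_{8n}\lambda\|_\infty\leq Cn^{-s}.
\end{equation}

\emph{Step 4: Normal equations.} Define the symmetric positive definite operator $G$ on $\WW$ by $\langle G\gamma,\phi\rangle=\int\gamma\phi\dd\mu+\langle\Gamma\gamma,\phi\rangle$. Given $\rho\in\VV$, we test the normal equations of \eqref{eq:regression} with $\gamma=G^{-1}\rho$ and obtain
\[
\langle\rho,\tL\psi\rangle=\langle\gamma,G\psi^+\rangle=\int\gamma\,f^\flat\cdot\nabla\psi\dd\mu+\int\gamma\,\nabla\psi\cdot\mathrm d\lambda .
\]
The function $f^\flat\cdot\nabla\psi$ lies in $\VV_{2n}\subset\ker\Gamma$, so the first integral equals $\langle\rho,f^\flat\cdot\nabla\psi\rangle$. In the second integral, $\lambda$ may be replaced by $S_{8n}\lambda$, since $\gamma\nabla\psi\in\VV_{5n}^d$. This proves \eqref{eq:flux} with
\[
\calR\rho=(f^\flat-Ef)\rho+\gamma\,S_{8n}\lambda .
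\]
It remains to bound $\gamma$. We apply $S_{2n}$ to $G\gamma=\rho$ and use $S_{2n}\rho=\rho$. Only frequencies $|k|_\infty\leq8n$ of $\mu$ enter $S_{2n}(\gamma\mu)$, so
\[
\gamma=\rho-S_{2n}\big(\gamma\,(S_{8n}\mu-1)\big).
\]
From \eqref{eq:kernel} and $W_x\leq(1+|y|)\,W_x(\cdot+\frac y{2n})$, we get $\|W_x^rS_{2n}\phi\|\leq C\|W_x^r\phi\|$. Thus
\[
\|W_x^r\gamma\|\leq\|W_x^r\rho\|+C\theta\|W_x^r\gamma\| .
\]
For small $\theta$, this gives $\|W_x^r\gamma\|\leq2\|W_x^r\rho\|$, and \eqref{eq:fluxbound} follows from \eqref{eq:smoothed}.
\end{proof}

\section{Pointwise finite-data bound for the approximation error}\label{sec:main}

We associate with the lifted state the function $\rho(t)=\sum_lz_l(t)\psi_l\in\VV$. It plays the role of a Dirac mass at the true state. We first show that the damping keeps $\rho(t)$ concentrated on the scale $1/n$. Then we prove the main result and its optimality.

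\subsection{Localization of the lifted state}

\begin{prop}\label{prop:loc}
Let $a:[0,T]\times\TT\to\RR^d$ be bounded, measurable in time, and $L$-Lipschitz in space. Let $\dot x(t)=a(t,x(t))$ and $x(0)=x_0$. Suppose that $\rho:[0,T]\to\VV$ is absolutely continuous and that, for all $\psi\in\VV$ and almost all $t$,
\[
\tfrac{\mathrm d}{\mathrm dt}\langle\rho,\psi\rangle=\langle a\rho+\eta,\nabla\psi\rangle-\langle\rho,Q\psi\rangle,\qquad\langle\rho(0),\psi\rangle=(\Theta\psi)(x_0),
\]
where $\|W_{x(t)}^r\eta(t)\|\leq\frac Ln\|W_{x(t)}^r\rho(t)\|$. Then
\[
\|W_{x(t)}^r\rho(t)\|\leq Cn^{d/2}e^{C(1+L^2)t}\qquad\text{for all }t\in[0,T],
\]
with $C$ depending only on $d$ and $\omega$.
\end{prop}

\begin{proof}
\emph{Step 1: Moving frame.} Let $\Lambda$ and $\Lambda'$ be the sets of $k\in\ZZ^d$ with $|k|_\infty\leq n$ and $|k|_\infty\leq n+r$, respectively. We write $W=W_0$ and
\begin{gather*}
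\beta=\rho(t,x(t)+\cdot),\qquad\eta_0=\eta(t,x(t)+\cdot),\qquad v=a(t,x(t)+\cdot)-a(t,x(t)),\\
J=v\beta+\eta_0,\qquad H(k)=2\pi\mathrm i\,k\cdot\hat J(k),\qquad Y=\|W^r\beta\| .
\end{gather*}
Thus $H$ is the sequence of Fourier coefficients of the distribution $\Div J$, and our goal is to bound $Y$. Differentiating $\hat\beta(k)=e^{2\pi\mathrm ik\cdot x(t)}\hat\rho(k)$ gives
\begin{equation}\label{eq:moving}
\partial_t\hat\beta=-q\hat\beta-H+\one_{\Lambda^c}H,\qquad\hat\beta|_{t=0}=\one_\Lambda\prod\nolimits_jw_j^{-r}.
\end{equation}
Since $|v|\leq LW/n$, we have
\begin{equation}\label{eq:J}
\|W^{r-1}J\|\leq2LY/n,\qquad\|W^r\eta_0\|\leq LY/n .
\end{equation}

Fix $j\in\{1,\dots,d\}$. Let $w=w_j$ and $(Db)(k)=n(b(k+e_j)-b(k))$. Applying $D$ to Fourier coefficients corresponds to multiplication by $\zeta(y)=\zeta_j(y)=n(e^{-2\pi\mathrm iy_j}-1)$. For $l\in\{0,\dots,r\}$, we have $|\zeta^l|\leq CW^l$ and $|\nabla\zeta^l|\leq CnW^{l-1}$. We set
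\[
A_l=\|w^{r-l}D^l\hat\beta\|,\qquad B_l=\|w^{2r-l}D^l\hat\beta\|,\qquad V_l=w^{2(r-l)}D^l\hat\beta .
\]
Then $\|V_l\|\leq\|w^lV_l\|=B_l$, and \eqref{eq:moving} yields
\begin{equation}\label{eq:energy}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}A_l^2=-\Real\langle D^l(q\hat\beta),V_l\rangle-\Real\langle D^lH,V_l\rangle+\Real\langle D^l(\one_{\Lambda^c}H),V_l\rangle .
\end{equation}

\emph{Step 2: The weight $w$.} All sums in \eqref{eq:energy} run over those $k$ whose stencil $\{k,k+e_j,\dots,k+le_j\}$ meets $\Lambda$. Such a stencil is contained in $\Lambda'$. The function $\omega(\tau)$ is comparable to $(1-|\tau|)^{-1}$, and $n+r+1-|k_j|\geq1$ on $\Lambda'$. Hence $w$ varies by at most a constant factor on the segment spanned by the stencil. Moreover, $|(\omega^p)^{(i)}|\leq C\omega^{p+i}$ for $p\in\{-r,2r\}$ and $i\leq r$. The mean value theorem therefore gives
\begin{equation}\label{eq:weight}
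|D^{l-i}(w^p)(k+ie_j)|\leq Cw(k)^{p+l-i},\qquad0\leq i\leq l .
\end{equation}
We call $k$ an \emph{edge index} if its stencil meets both $\Lambda$ and $\Lambda^c$. In this case $|k_j|\geq n-r$, and so $w(k)\geq cn$. Consequently, every sequence $b$ satisfies
\begin{equation}\label{eq:edge}
|D^lb(k)|\leq Cw(k)^l\max_{0\leq i\leq l}|b(k+ie_j)|\qquad\text{at edge indices }k .
\end{equation}
At time zero, we use \eqref{eq:edge} at edge indices and \eqref{eq:weight} with $p=-r$ elsewhere. This shows $|D^l\hat\beta|\leq Cw^{l-r}$ at $t=0$, whence
\begin{equation}\label{eq:initial}
A_l(0)^2\leq C|\Lambda'|\leq Cn^d .
\end{equation}

\emph{Step 3: Damping.} The summands of $q$ that belong to the other coordinates are nonnegative and commute with $D$. Their contribution to $\Real\langle D^l(q\hat\beta),V_l\rangle$ is thus nonnegative. For the summand $w^{2r}-1$, we use the Leibniz rule
\[
D^l(w^{2r}\hat\beta)(k)=\sum_{i=0}^l\binom li\,D^{l-i}(w^{2r})(k+ie_j)\,D^i\hat\beta(k).
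\]
The term $i=l$ contributes at least $cB_l^2$. By \eqref{eq:weight} and the identity
\[
(2r+l-i)+2(r-l)=(2r-i)+(2r-l),
\]
each term with $i<l$ contributes at most $CB_iB_l$ in modulus. Hence
\begin{equation}\label{eq:damp}
\Real\langle D^l(q\hat\beta),V_l\rangle\geq cB_l^2-CB_l\sum\nolimits_{i<l}B_i-A_l^2 .
\end{equation}

\emph{Step 4: Transport.} The sequence $D^lH$ consists of the Fourier coefficients of $\Div(\zeta^lJ)-J\cdot\nabla\zeta^l$. For $l<r$, \eqref{eq:J} therefore gives
\begin{equation}\label{eq:lower}
\|\one_{\Lambda'}D^lH\|\leq Cn\|W^{r-1}J\|\leq CLY,
\end{equation}
and so $|\langle D^lH,V_l\rangle|\leq CLYB_l$. For $l=r$, the sequence $V_r$ carries no weight and equals $\hat\gamma$ with $\gamma=\zeta^r\beta$. The frequencies of $\gamma$ lie in $\Lambda'$, so $\|\gamma\|\leq CY$ and $\|\nabla\gamma\|\leq CnY$. Integration by parts gives
\[
\Real\langle D^rH,V_r\rangle=\frac12\int_\TT(\Div v)|\gamma|^2\dd y-\Real\langle\zeta^r\eta_0,\nabla\gamma\rangle-\Real\langle J\cdot\nabla\zeta^r,\gamma\rangle .
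\]
By $|\Div v|\leq dL$ and \eqref{eq:J}, each of the three terms is at most $CLY^2$ in modulus.

\emph{Step 5: Truncation.} Only edge indices contribute to the last term in \eqref{eq:energy}. By \eqref{eq:edge} and the case $l=0$ of \eqref{eq:lower},
\[
|\langle D^l(\one_{\Lambda^c}H),V_l\rangle|\leq C\|\one_{\Lambda'}H\|\,\|w^lV_l\|\leq CLYB_l .
\]

\emph{Step 6: Summation.} We insert Steps~3--5 into \eqref{eq:energy} and apply Young's inequality. With constants $c_1,C_1>0$, this yields
\[
\tfrac{\mathrm d}{\mathrm dt}A_l^2\leq2A_l^2-c_1B_l^2+C_1\sum\nolimits_{i<l}B_i^2+C(1+L^2)Y^2 .
\]
Let $\vartheta=\min\{\frac12,\frac{c_1}{2C_1}\}$. Restoring the index $j$, define $\mathcal E=\sum_{j=1}^d\sum_{l=0}^r\vartheta^lA_{j,l}^2$. In the resulting bound on $\dot{\mathcal E}$, the coefficient of $B_{j,i}^2$ is at most $\vartheta^i(-c_1+2C_1\vartheta)\leq0$. Furthermore, we have $W^{2r}\leq C(1+\sum_j|\zeta_j|^{2r})$, $\|\beta\|\leq A_{j,0}$, and $\|\zeta_j^r\beta\|=A_{j,r}$, which together imply $Y^2\leq C\mathcal E$. Hence $\dot{\mathcal E}\leq C(1+L^2)\mathcal E$. The claim follows from Gronwall's inequality and \eqref{eq:initial}.
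\end{proof}

\subsection{Main result}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:system} and~\ref{as:data} hold, and let $T>0$. There is a constant $C_*\geq4$ with the following property. Given $\eps,\delta\in(0,\frac12]$, set $n=\lceil C_*\eps^{-1/s}\rceil$ and define $\underline m$ by \eqref{eq:mindata}, so that
\[
N=\calO\big(\eps^{-d/s}\big),\qquad\underline m=\calO\Big(\big(1+\tfrac{\sigma^2}{\eps^2}\big)\,\eps^{-d/s}\log\tfrac1{\eps\delta}\Big).
\]
If $m\geq\underline m$, then with probability at least $1-\delta$ the surrogate model \eqref{eq:surrogate} satisfies
\begin{equation}\label{eq:main}
|\varphi(x(t;x_0,u))-\tilde\varphi_m(t;x_0,u)|\leq\eps\,\|\varphi\|_s
\end{equation}
simultaneously for all $\varphi\in\Lip^s$, all controls $u$, all $t\in[0,T]$, and all $x_0\in\mathcal A(t,u)$.
\end{thm}

\begin{proof}
We work on the event of Theorem~\ref{thm:estimation}. Fix $u$, $t$, a point $x_0\in\TT$, and $\varphi$ with $\|\varphi\|_s=1$. Let $a=a^u$, and let $X(t;\tau,x)$ be the flow of $a$ from time $\tau$ to time $t$. By \eqref{eq:ext}, we have $\|a(\tau)\|_s\leq C$.

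By \eqref{eq:surrogate}, \eqref{eq:flux}, \eqref{eq:fluxbound}, and $s\geq1$, the function $\rho=\sum_lz_l\psi_l$ satisfies the hypotheses of Proposition~\ref{prop:loc} with $\eta=\calR^u\rho$ and $L\leq C$. Since $2r>d$, we have $\|W_x^{-r}\|\leq Cn^{-d/2}$. The Cauchy--Schwarz inequality and \eqref{eq:fluxbound} thus give
\begin{equation}\label{eq:L1}
\|\rho(\tau)\|_{L^1(\TT)}\leq C,\qquad\|\eta(\tau)\|_{L^1(\TT)}\leq Cn^{-s},\qquad\tau\in[0,T].
\end{equation}

Consider the exactly propagated observable $\Phi(\tau,x)=(E\varphi)(X(t;\tau,x))$ for $\tau\in[0,t]$. The flow inherits the spatial regularity of $a$. Indeed, Gronwall's inequality, applied to the differential equation and successively to its variational equations, bounds the Lipschitz constant of $X(t;\tau,\cdot)$, its derivatives of positive order less than $s$, and the H\"older quotients of the highest ones. Hence $\|\Phi(\tau)\|_s\leq C$. Moreover, $\Phi$ is Lipschitz in $(\tau,x)$ and constant along trajectories, so $\partial_\tau\Phi=-a\cdot\nabla\Phi$ almost everywhere.

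Let $S=S_{n/4}$. Its range contains only frequencies $|k|_\infty\leq n/2$, for which all $w_j$ equal one. Thus $S\Phi(\tau)\in\VV$, $QS=0$, and $\Theta S=S$. For almost all $\tau$, we obtain
\[
\tfrac{\mathrm d}{\mathrm d\tau}\langle\rho,S\Phi\rangle=\big\langle\rho,\;a\cdot\nabla S\Phi-S(a\cdot\nabla\Phi)\big\rangle+\langle\eta,\nabla S\Phi\rangle .
\]
By Lemma~\ref{lem:filter} and \eqref{eq:L1}, the right-hand side is $\calO(n^{-s})$. For the same reasons,
\begin{align*}
\langle\rho(0),S\Phi(0)\rangle&=(S\Phi(0))(x_0)=\Phi(0,x_0)+\calO(n^{-s}),\\
\langle\rho(t),S\Phi(t)\rangle&=\langle\rho(t),SE\varphi\rangle=\tilde\varphi_m(t;x_0,u)+\calO(n^{-s}).
\end{align*}
Integrating over $[0,t]$ and choosing $C_*$ large enough, we arrive at
\begin{equation}\label{eq:torus}
|\Phi(0,x_0)-\tilde\varphi_m(t;x_0,u)|\leq Cn^{-s}\leq\eps\qquad\text{for all }x_0\in\TT .
\end{equation}
If $x_0\in\mathcal A(t,u)$, the solution of \eqref{eq:ode} stays in $\XX$ up to time $t$, and $Eg_i=g_i$ there. By uniqueness, it coincides with $X(\cdot\,;0,x_0)$ on $[0,t]$. Therefore $\Phi(0,x_0)=\varphi(x(t;x_0,u))$, which proves \eqref{eq:main}.
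\end{proof}

The result carries over to the dictionary of \cite{SWPPN}.

\begin{cor}\label{cor:fem}
In Theorem~\ref{thm:main}, let $s\leq2$. Suppose that $\XX$ is triangulated by simplices of diameter at most $1/n$ with $N'\geq N$ nodes, and let $\Psi^{\mathrm{FE}}$ be the vector of linear hat functions. Then the same data yield a bilinear model of dimension $N'$, with initial state $\Psi^{\mathrm{FE}}(x_0)$ and linear output, for which \eqref{eq:main} holds on the same event with $C\eps$ in place of $\eps$.
\end{cor}

\begin{proof}
Let $\|\varphi\|_s=1$, and let the columns of $Z\in\RR^{N\times N'}$ be the values of $\Psi$ at the nodes. If \eqref{eq:surrogate} is started at $Z\Psi^{\mathrm{FE}}(x_0)$, its output is the nodal interpolant of $\tilde\varphi_m(t;\cdot,u)$. By \eqref{eq:torus}, this is within $\eps$ of the nodal interpolant of $\Phi(0)$. The latter is within $Cn^{-s}$ of $\Phi(0)$, since the hat functions are nonnegative and reproduce affine functions.

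For fixed data, the output is Lipschitz in the initial state, uniformly in $t$, $u$, and $\varphi$. At the cost of a further error $\eps$, we may therefore perturb $Z$ so that it has a right inverse $Z^\dagger$. Let $z'$ solve
\[
\dot z'=Z^\dagger\big(\tL^u(t)-Q\big)^\top Zz',\qquad z'(0)=\Psi^{\mathrm{FE}}(x_0).
\]
Then $z=Zz'$ solves the differential equation in \eqref{eq:surrogate} with initial state $Z\Psi^{\mathrm{FE}}(x_0)$, which proves the claim.
\end{proof}

A uniform triangulation with mesh size $c/n$ meets the requirements with $N'=\calO(\eps^{-d/s})$. The corollary does not bound the condition number of $Z$, so \eqref{eq:surrogate} is the preferable form for computations.

\subsection{Optimality of the data and dictionary size}

Let $\varphi(x)=e_1\cdot x$ on $\XX$. We call a predictor $\tilde\varphi$ \emph{$\eps$-accurate} if $|\varphi(x(t;x_0,u))-\tilde\varphi(t;x_0,u)|\leq\eps$ for all controls $u$, all $t\in[0,T]$, and all $x_0\in\mathcal A(t,u)$.

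\begin{thm}\label{thm:lower}
Fix $\XX$, $\UU$, $s$, $M$, and $T$. There are $c,\eps_0>0$ such that the following holds for all $\eps\in(0,\eps_0]$.
\begin{enumerate}
\item Let $\delta\in(0,\frac14]$, and let the noise in Assumption~\ref{as:data} have the law $\mathcal N(0,\sigma^2I)$ with $\sigma\geq0$. Suppose that a method turns the data into an $\eps$-accurate predictor with probability at least $1-\delta$, for every system satisfying Assumption~\ref{as:system}. Then
\[
m\geq c\,\big(1+\tfrac{\sigma^2}{\eps^2}\big)\,\eps^{-d/s}\log\tfrac1{\eps\delta}.
\]
\item Let $\UU$ contain at least two points. There is a system, depending on $\eps$ and satisfying Assumption~\ref{as:system}, for which every $\eps$-accurate predictor of the form
\[
\tilde\varphi(t;x_0,u)=\sum\nolimits_{l=1}^Nc_l(t,u)\,\phi_l(x_0),
\]
with arbitrary functions $c_l$ and $\phi_l$, has $N\geq c\,\eps^{-d/s}$.
\end{enumerate}
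\end{thm}

Every model $\dot z=(B_0+\sum_iu_iB_i)z$ in $\RR^N$ with linear output has the form in~(2), whatever lifting defines $z(0)$. Part~(1) adapts the standard testing arguments of nonparametric statistics \cite{Tsybakov}.

\begin{proof}
Fix a smooth function $\phi:\RR^d\to[0,1]$ that is supported in the open unit ball and equals one for $|x|\leq\frac12$. For $h\leq1$, points $p_k$ at mutual distance at least $2h$, and $\vartheta_k\in[-1,1]$, set
\[
F_\vartheta(x)=\gamma h^s\sum\nolimits_k\vartheta_k\,\phi\big((x-p_k)/h\big).
\]
Then $|F_\vartheta|\leq\gamma h^s$. Both $\|F_\vartheta\|_s$ and the Lipschitz constant of $F_\vartheta$ are at most $C\gamma$. The constant $\gamma>0$ will be chosen small, independently of $h$.

(1) Define $h$ by $T\gamma h^s=3\eps$. For small $\eps$, there are $K\geq\max\{4,ch^{-d}\}$ disjoint open balls of radius $h$ in $\XX$, with centers $p_k$. For $\vartheta\in\{0,1\}^K$, let $g_0=F_\vartheta e_1$ and $g_i=0$ for $i\geq1$. For small $\gamma$, this system satisfies Assumption~\ref{as:system}, and its solution starting at $p_k$ is $p_k+t\gamma h^s\vartheta_ke_1$ on $[0,T]$. Hence an $\eps$-accurate predictor determines $\vartheta$. Each of the $m'=(n_c+1)m$ data points falls into a given ball with probability $p\leq\min\{\frac12,Ch^d\}$.

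Let $Z$ be the number of balls without a data point. Its mean is $\nu=K(1-p)^{m'}\geq Ke^{-2pm'}$. Moreover,
\[
\EE Z^2=\nu+K(K-1)(1-2p)^{m'}\leq\nu+\nu^2,
\]
so $\PP(Z>0)\geq\nu/(1+\nu)$. Draw $\vartheta$ uniformly at random. Given the data, the bit of an empty ball is still uniform, and thus $\delta\geq\frac12\nu/(1+\nu)$. Since $\delta\leq\frac14$, this forces $\nu\leq4\delta$. It follows that
\begin{equation}\label{eq:low1}
2pm'\geq\log\big(K/(4\delta)\big).
\end{equation}

Now let $\sigma>0$. Let $\PP_0$ and $\PP_k$ be the laws for $\vartheta=0$ and $\vartheta=e_k$, and let $\Omega_k$ be the event that the method identifies $\vartheta$ as $e_k$. The events $\Omega_1,\dots,\Omega_K$ are disjoint, and their union has $\PP_0$-probability at most $\delta$. So $\PP_0(\Omega_k)\leq\delta/K$ for some $k$, while $\PP_k(\Omega_k)\geq\frac34$. The data-processing inequality for the Kullback--Leibler divergence gives
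\begin{equation}\label{eq:low2}
\frac{m'p\,(3\eps/T)^2}{2\sigma^2}\geq\operatorname{KL}(\PP_k\,\|\,\PP_0)\geq\tfrac34\log(K/\delta)-\log2 .
\end{equation}
As $h$ is proportional to $\eps^{1/s}$, \eqref{eq:low1} and \eqref{eq:low2} prove the claim.

(2) Let $\bar u$ and $\bar u+u'$ be distinct points of $\UU$. We use controls $u=\bar u+vu'$ with $v(t)\in\{0,1\}$. Given vector fields $a_0$ and $a_1$, the choice $g_i=u_i'a_1/|u'|^2$ and $g_0=a_0-\sum_i\bar u_ig_i$ turns \eqref{eq:ode} into $\dot x=a_0(x)+v\,a_1(x)$. Assumption~\ref{as:system} holds if $\|a_0\|_s$ and $\|a_1\|_s$ are small enough. We shift coordinates so that the origin is an interior point of $\XX$.

We first construct a system that realizes a $d$-parameter family of translations. Let $\tau=T/(2d+1)$. Let $\phi_0:\RR\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$, and equal to one on $[-\frac14,\frac14]$. Set
\[
a_1=\alpha e_1,\qquad a_0(x)=\alpha'\sum_{j=2}^d\phi_0\Big(\frac{e_1\cdot x}{\alpha\tau}-(j-1)\Big)e_j,\qquad b=\frac{\alpha'\tau}4 .
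\]
We choose first $\alpha$, then $\alpha'\leq\alpha$, and later $\gamma\leq\alpha$ small. In this way, the norm constraints are met and $\XX$ contains the ball of radius $(\sqrt d+3)\alpha T$ around the origin. All trajectories below remain in this ball.

For $\theta\in[0,b]^d$, define a control $u_\theta$ as follows. For $j=2,\dots,d$ in turn, apply $v=1$ for time $\tau$ and then $v=0$ for time $\theta_j/\alpha'$. Next, apply $v=1$ for time $\tau+\theta_1/\alpha$. Call the elapsed time $t_\theta$, and set $v=0$ from then on. Note that $t_\theta+\tau\leq T$. For $x_0\in[0,b]^d$, the $j$-th pause takes place on the plateau of the $j$-th summand of $a_0$, so it adds $\theta_je_j$ to the state. While $v=1$, every bump is crossed completely at constant speed. Therefore
\[
x(t;x_0,u_\theta)=x_0+\theta+x^*\qquad\text{for }t\in[t_\theta,t_\theta+\tau],
\]
where $x^*$ does not depend on $x_0$ or $\theta$.

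Now define $h$ by $\tau\gamma h^s=8\eps$, and let $K=\lfloor b/(2h)\rfloor$ and $I=\{0,\dots,K-1\}^d$. Set $p_k=x^*+2hk$ for $k\in I+I$, and replace $a_0$ by $a_0+F_\vartheta e_1$. By Gronwall's inequality, the trajectories change by at most $C\gamma h^s$. On $[t_\theta,t_\theta+\tau]$, the first coordinate has velocity $F_\vartheta(x(t))$. For $x_0=2hk$ and $\theta=2hk'$ with $k,k'\in I$, the Lipschitz bound on $F_\vartheta$ thus yields
\[
\varphi(x(t_\theta+\tau;x_0,u_\theta))-\varphi(x(t_\theta;x_0,u_\theta))=8\eps\,\big(\vartheta_{k+k'}+\calO(\gamma)\big).
\]
Choose $\gamma$ so small that the term $\calO(\gamma)$ is at most $\frac14$ in modulus. The predicted increments, divided by $8\eps$, form a matrix $R$ of rank at most $N$. Each entry of $R$ differs by at most $\frac12$ from the corresponding entry of $H=(\vartheta_{k+k'})_{k,k'\in I}$.

It remains to choose $\vartheta$. The matrix with entries
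\[
e^{\mathrm i\pi|k+k'|^2/K}=e^{\mathrm i\pi|k|^2/K}\,e^{2\pi\mathrm ik\cdot k'/K}\,e^{\mathrm i\pi|k'|^2/K},\qquad k,k'\in I,
\]
is $K^{d/2}$ times a unitary matrix. Its real and imaginary parts both have spectral norm at most $K^{d/2}$, and one of them has squared Frobenius norm at least $K^{2d}/2$. We take this part as $H$, which defines $\vartheta$. By the Eckart--Young theorem,
\[
\tfrac14K^{2d}\geq\|H-R\|_F^2\geq\|H\|_F^2-NK^d\geq\tfrac12K^{2d}-NK^d .
\]
Hence $N\geq K^d/4\geq c\,\eps^{-d/s}$ for small $\eps$.
\end{proof}

\begin{rem}
Part~(2) shows that, in the worst case over the class, the curse of dimensionality noted in \cite{SWPPN,ZZ} cannot be removed by learning the dictionary. Smoothness does mitigate it, since the exponent is $d/s$.
\end{rem}

\section{Optimal and predictive control}\label{sec:control}

Following \cite[Section~5]{SWPPN}, we consider the minimization of
\[
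\mathcal J(x_0,u)=\int_0^T\ell_1(x(t;x_0,u))+\ell_2(u(t))\dd t
\]
subject to $h_j(x(t;x_0,u))\leq0$ for $t\in[0,T]$ and $j\in\{1,\dots,p\}$. We assume that $\ell_2$ is continuous, that $\|\ell_1\|_s\leq1$ and $\|h_j\|_s\leq1$ after scaling, and that
\[
\{x\mid h_j(x)\leq0\text{ for all }j\}\subset\operatorname{int}\XX .
\]
Let $\tilde{\mathcal J}_m$ be the cost in which $\ell_1$ is replaced by its prediction \eqref{eq:surrogate}. We call a control \emph{certified} for $x_0$ if the predicted constraints satisfy $\tilde h_{j,m}(t;x_0,u)\leq-\eps$ for all $j$ and all $t\in[0,T]$. This condition involves only the surrogate model.

\begin{prop}[Constraint satisfaction and performance]\label{prop:ocp}
Under these assumptions and those of Theorem~\ref{thm:main}, the following holds with probability at least $1-\delta$ for all $x_0\in\XX$.
\begin{enumerate}
\item Every certified control $u$ satisfies the state constraints on $[0,T]$, and $|\mathcal J(x_0,u)-\tilde{\mathcal J}_m(x_0,u)|\leq T\eps$.
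\item If $u^\star$ minimizes $\tilde{\mathcal J}_m(x_0,\cdot)$ among the certified controls, then
\[
\mathcal J(x_0,u^\star)\leq\mathcal J(x_0,u)+2T\eps
\]
for every control $u$ with $h_j(x(t;x_0,u))\leq-2\eps$ for all $j$ and $t\in[0,T]$.
\end{enumerate}
\end{prop}

\begin{proof}
We work on the event on which \eqref{eq:main} holds. Let $u$ be certified, and let $t^*$ be the largest $t\in[0,T]$ with $x_0\in\mathcal A(t,u)$. By \eqref{eq:main}, the constraints hold on $[0,t^*]$. In particular, $x(t^*;x_0,u)\in\operatorname{int}\XX$, which forces $t^*=T$. Integrating \eqref{eq:main} for $\varphi=\ell_1$ completes the proof of~(1).

A control $u$ as in~(2) keeps the state in $\XX$, so it is certified by \eqref{eq:main}. Applying~(1) twice gives
\[
\mathcal J(x_0,u^\star)\leq\tilde{\mathcal J}_m(x_0,u^\star)+T\eps\leq\tilde{\mathcal J}_m(x_0,u)+T\eps\leq\mathcal J(x_0,u)+2T\eps .\qedhere
\]
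\end{proof}

This replaces the averaged guarantees of \cite[Proposition~8]{SWPPN} by guarantees for each initial value. The underlying event depends on neither $x_0$ nor $u$. It therefore covers controls computed from the data. It also covers all steps of a model predictive control scheme at which the surrogate problem is feasible, with no accumulation of the failure probability.

\section{Conclusion and outlook}\label{sec:conclusion}

For control-affine systems of smoothness $s\geq1$ on a fixed horizon, we determined the worst-case order of the number of i.i.d.\ samples and of the dictionary size that are needed for pointwise prediction with a bilinear model. Regularized and damped eDMD attains both orders at once, without invariance of the domain or the dictionary.

Our constants grow with the horizon, the surrogate matrices are in general dense, and the damping is stiff. It would be useful to know whether sparse models can attain the same orders. Other natural questions concern snapshot data in place of derivatives and the recursive feasibility of the resulting predictive controller.

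\begin{thebibliography}{99}

\bibitem{Bermudez} A.~Berm\'udez, L.~Hervella-Nieto, A.~Prieto, and R.~Rodr\'iguez. An optimal perfectly matched layer with unbounded absorbing function for time-harmonic acoustic scattering problems. \emph{J. Comput. Phys.}, 223:469--488, 2007.

\bibitem{Bold} L.~Bold, F.~M. Philipp, M.~Schaller, and K.~Worthmann. Kernel-based Koopman approximants for control: Flexible sampling, error analysis, and stability. arXiv:2412.02811, 2024.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CDL} A.~Cohen, M.~A. Davenport, and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 13:819--834, 2013.

\bibitem{Cukarska} A.~\v{C}ukarska, M.~Gollwitzer, V.~M. Li, V.~Fediukov, Z.~Monfared, and F.~Dietrich. Data-driven random-feature approximation of Koopman generators of nonlinear continuous-time systems. arXiv:2610.39897, 2026.

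\bibitem{DL} R.~J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.}, 98:511--547, 1989.

\bibitem{Fassler} D.~Fassler, R.~Morris, J.~Bramburger, and S.~Brugiapaglia. Finite-data error bounds for approximating the Koopman operator: Sampling measures, super-polynomial convergence and regularization. arXiv:2609.31817, 2026.

\bibitem{FG} H.~G. Feichtinger and K.~Gr\"ochenig. Iterative reconstruction of multivariate band-limited functions from irregular sampling values. \emph{SIAM J. Math. Anal.}, 23:244--261, 1992.

\bibitem{Klus} S.~Klus, F.~N\"uske, S.~Peitz, J.-H. Niemann, C.~Clementi, and C.~Sch\"utte. Data-driven approximation of the Koopman generator: Model reduction, system identification, and control. \emph{Physica D}, 406:132416, 2020.

\bibitem{Koehne} F.~K\"ohne, F.~M. Philipp, M.~Schaller, A.~Schiela, and K.~Worthmann. $L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition. \emph{SIAM J. Appl. Dyn. Syst.}, 24:501--529, 2025.

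\bibitem{KM} M.~Korda and I.~Mezi\'c. On convergence of extended dynamic mode decomposition to the Koopman operator. \emph{J. Nonlinear Sci.}, 28:687--710, 2018.

\bibitem{Llamazares} L.~Llamazares-Elias, S.~Llamazares-Elias, J.~Latz, and S.~Klus. Data-driven approximation of Koopman operators and generators: Convergence rates and error bounds. arXiv:2405.00539, 2024.

\bibitem{Nitsche} J.~Nitsche. $L_\infty$-convergence of finite element approximations. In \emph{Mathematical Aspects of Finite Element Methods}, Lecture Notes in Math. 606, pages 261--274. Springer, 1977.

\bibitem{Nueske} F.~N\"uske, S.~Peitz, F.~Philipp, M.~Schaller, and K.~Worthmann. Finite-data error bounds for Koopman-based prediction and control. \emph{J. Nonlinear Sci.}, 33:14, 2023.

\bibitem{Peitz} S.~Peitz, S.~E. Otto, and C.~W. Rowley. Data-driven model predictive control using interpolated Koopman generators. \emph{SIAM J. Appl. Dyn. Syst.}, 19:2162--2193, 2020.

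\bibitem{SWPPN} M.~Schaller, K.~Worthmann, F.~Philipp, S.~Peitz, and F.~N\"uske. Towards reliable data-based optimal and predictive control using extended DMD. \emph{IFAC-PapersOnLine}, 56:169--174, 2023. Statements are numbered as in arXiv:2202.09084.

\bibitem{Stein} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem{Stone} C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10:1040--1053, 1982.

\bibitem{Straesser} R.~Str\"asser, M.~Schaller, J.~Berberich, K.~Worthmann, and F.~Allg\"ower. Kernel-based error bounds of bilinear Koopman surrogate models for nonlinear data-driven control. arXiv:2503.13407, 2025.

\bibitem{Survey} R.~Str\"asser, K.~Worthmann, I.~Mezi\'c, J.~Berberich, M.~Schaller, and F.~Allg\"ower. An overview of Koopman-based control: From error bounds to closed-loop guarantees. arXiv:2509.02839, 2025.

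\bibitem{Surana} A.~Surana. Koopman operator based observer synthesis for control-affine nonlinear systems. In \emph{Proc. 55th IEEE Conf. Decision Control}, pages 6492--6499, 2016.

\bibitem{Tadmor} E.~Tadmor. Convergence of spectral methods for nonlinear conservation laws. \emph{SIAM J. Numer. Anal.}, 26:30--44, 1989.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Williams} M.~O. Williams, I.~G. Kevrekidis, and C.~W. Rowley. A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition. \emph{J. Nonlinear Sci.}, 25:1307--1346, 2015.

\bibitem{YM} R.~Yadav and A.~Mauroy. Approximation of the Koopman operator via Bernstein polynomials. arXiv:2403.02438, 2024.

\bibitem{ZZ} C.~Zhang and E.~Zuazua. A quantitative analysis of Koopman operator methods for system identification and predictions. \emph{C. R. M\'ecanique}, 351(S1):721--751, 2023.

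\end{thebibliography}

\end{document}
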